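# Evaluating Conditional Discrepancies without Bias via Random Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Lam and Zhang evaluate conditional generative models with two kernel discrepancies, JMMD and AMMD. They set aside the stronger CMMD, partly because no unbiased estimator of it was apparent. We study how far unbiased evaluation extends. For bounded kernels, we construct an estimator of CMMD² that is unbiased whenever CMMD is finite. It uses a random number of samples and inverts no matrix.

We then determine the price of finite variance on the scale of discrepancies whose levels $a=0,1,2$ are CMMD, AMMD and JMMD. Under a source condition of order $s$ and a spectral condition of order $p$, the sample size can have a finite $\gamma$-th moment for every
$$\gamma<\frac{4a+8s}{2+p+4s}.$$
For $a<1+p/2$ and $a\ne1$, no larger exponent is possible in the worst case, even with adaptively chosen inputs and repeated responses. In particular, if only finiteness of CMMD is assumed, finite variance and finite expected sample size are compatible above level $3/4$ and not, in general, below it. The boundary cases remain open.

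## 1 Introduction

A conditional generative model aims to reproduce the whole law of a response given an input. Evaluating it requires a discrepancy between conditional laws that can be estimated from samples. Unbiased estimators with finite variance are especially convenient, since independent copies can be averaged to any accuracy and their spread gives an error bar.

Huang, Lam and Zhang [1] compare three versions of the maximum mean discrepancy (MMD) from this viewpoint:

1. *Joint MMD (JMMD):* This is the weakest of the three. Its square can be estimated without bias from a fixed number of samples.
2. *Average MMD (AMMD):* This compares the two laws at each input. The estimator in [1] needs only one response per input, but is unbiased only up to a constant that depends on the data distribution.
3. *Conditional MMD (CMMD):* This is the strongest. Its standard estimator [2] inverts a regularized Gram matrix and is biased. Section 4.1 of [1] remarks that no unbiased alternative is evident.

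It is thus unclear whether unbiased evaluation must stop at AMMD. We show that it need not, and we identify the cost. For bounded kernels, our contributions are as follows.

1) We give an unbiased estimator of CMMD², and of the intermediate squared discrepancies, whenever CMMD is finite. It needs at most one real and one generated response per input, and no knowledge of the input distribution.

2) We find the critical moment of the sample size for unbiased estimators with finite variance, in the range stated in the abstract. The lower bound covers schemes that know the input distribution and choose where to sample. AMMD is the only level in that range that escapes it.

3) For CMMD itself, the threshold for finite variance together with finite expected sample size is source order $3/4$. For the Gaussian kernel on bounded inputs it is $1/2$.

## 2 Related Work

**Conditional Kernel Discrepancies.** CMMD [2] is built on conditional mean operators [3]. Theorems 8 and 9 of [1] order the three discrepancies. Moskvichev, Chau and Sejdinovic [4] arrange them into the scale of levels that we use. For unconditional kernel discrepancies, the minimax estimation rate is $n^{-1/2}$ [5]. We know of no earlier unbiased estimator of CMMD² for general kernels, and of no lower bound on the cost of one.

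**Unbiased Simulation.** Selecting one random term of a series is a standard debiasing device [6, 7]. Products of independent sample matrices have been used to estimate Neumann series [8] and polynomial approximations to explained variance [9]. We combine these ideas. The work lies in a batch schedule and a variance bound that attain the optimal exponent without a spectral gap.

**Quadratic Functionals and Lower Bounds.** Quadratic functionals have a smoothness threshold for root-$n$ estimation [10]. Butucea and Meziani [11] locate it in a Gaussian sequence model with a known operator. Their model predicts our threshold for the *first* moment of the sample size, and the exponent in Corollary 6. It does not address unbiasedness, higher moments, an unknown operator or adaptive sampling.

Hellinger obstructions to unbiasedness go back to Liu and Brown [12], and sequential information bounds to Wolfowitz [13]. Our hard example adapts the Forrelation problem from quantum query complexity. Its Hadamard correlations, and the idea of controlling adaptive queries by a Gaussian martingale, come from Aaronson and Ambainis [14].

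## 3 Conditional Discrepancies and Sampling Schemes

### 3.1 A Scale of Discrepancies

Let $P_{Y|X}$ be the true conditional law and $Q_{Y|X}$ that of the generator. Throughout, $k_1,k_2$ are measurable kernels bounded by $1$, with separable reproducing kernel Hilbert spaces $\mathcal F_X,\mathcal F_Y$ and feature maps $\phi_1,\phi_2$. Put
$$\Sigma=\mathbb E_{X\sim P_X}[\phi_1(X)\otimes\phi_1(X)],$$
so that $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le1$.

Operators on $\mathcal F_X$ act on the first factor of $\mathcal F_X\otimes\mathcal F_Y$. An element $u$ of this space is an $\mathcal F_Y$-valued function, through $(f\otimes z)(x)=f(x)z$. It satisfies $\|u(x)\|\le\|u\|$ and $\mathbb E\|u(X)\|^2=\|\Sigma^{1/2}u\|^2$.

**Assumption 1 (finite CMMD).** There is $\Delta\in\mathcal F_X\otimes\mathcal F_Y$ such that, for $P_X$-almost every $x$,
$$\Delta(x)=\mathbb E_{P_{Y|X=x}}[\phi_2(Y)]-\mathbb E_{Q_{Y|X=x}}[\phi_2(Y)].$$

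We take the $\Delta$ of least norm, which has no component in the null space of $\Sigma$. Assumption 1 holds when both conditional mean operators are Hilbert–Schmidt, as [1] requires in order to define CMMD. The squared discrepancy of level $a$ is
$$D_a=\langle\Delta,\Sigma^a\Delta\rangle .$$
It is nonincreasing in $a$, and $D_0=\mathrm{CMMD}^2$, $D_1=\mathrm{AMMD}^2$, $D_2=\mathrm{JMMD}^2$.

We measure further regularity by conditions familiar from kernel regression [15].

**Assumption 2 (orders $s\ge0$ and $0<p\le1$).** We have $\Delta=\Sigma^sW$ with $\|W\|\le R$, and $\operatorname{tr}\Sigma^p\le L$.

For $s=0$ and $p=1$ this adds nothing to Assumption 1. Define
$$\beta=1+\frac p2+2s,\qquad \gamma^*=\frac{2a+4s}{\beta}=\frac{4a+8s}{2+p+4s}.$$

### 3.2 Sampling Schemes

**Definition 1.** A *sampling scheme* knows both kernels and may randomize. At each step, depending on its past, it either draws an input from $P_X$, or names a point $x$ and obtains a fresh draw from $P_{Y|X=x}$ or $Q_{Y|X=x}$. The generator's latent noise is not observed. The scheme stops after $N$ draws and returns a real number $T$.

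The estimators of [1] are schemes with deterministic $N$. Our cost is the number of draws, and arithmetic is not counted.

## 4 Unbiased Evaluation beyond AMMD

We first construct the estimator, then bound all competing schemes, and finally compare the levels. Proofs are in Sections A and B.

### 4.1 A Monte Carlo Estimator without Inversion

Fix $0\le a<2$ and let $c_t=\prod_{i=1}^t(i+1-a)/i$, with $c_0=1$. Then $0<c_t=O((t+1)^{1-a})$. The binomial series gives $\lambda^a=\sum_tc_t\lambda^2(1-\lambda)^t$ on $(0,1]$, so
$$D_a=\sum_{t\ge0}c_t\langle u_{\lfloor t/2\rfloor},u_{\lceil t/2\rceil}\rangle,\qquad u_j=(I-\Sigma)^j\Sigma\Delta. \tag{1}$$

Given tuning values $s,p$ and positive probabilities $(\nu_t)_{t\ge0}$, proceed as follows.

1. Draw $t$ with probability $\nu_t$. Set $n=(t+1)^\beta$ and $n_j=\lceil n/(j+1)\rceil$.
2. Draw $n_0$ inputs $X$, each with one real response $Y$ and one generated response $\hat Y$. Let $\hat u_0$ be the average of $\phi_1(X)\otimes(\phi_2(Y)-\phi_2(\hat Y))$.
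3. For $j=1,\dots,\lceil t/2\rceil$, draw $n_j$ fresh inputs. Let $\hat\Sigma_j$ be their average of $\phi_1(X)\otimes\phi_1(X)$, and set $\hat u_j=(I-\hat\Sigma_j)\hat u_{j-1}$.
4. Repeat steps 2 and 3 independently to obtain $(\hat u'_j)$. Return
$$T=\frac{c_t}{\nu_t}S_t,\qquad S_t=\langle\hat u_{\lfloor t/2\rfloor},\hat u'_{\lceil t/2\rceil}\rangle .$$

Each $\hat u_j$ is a finite combination of tensors of sampled features. Hence $S_t$ is computed from kernel values by additions and multiplications.

**Theorem 2.** *Let $0\le a<2$ and $a+2s>0$. If Assumption 1 holds and $\operatorname{tr}\Sigma^p<\infty$, then $T$ is integrable and $\mathbb ET=D_a$.*

Here $s$ is only a tuning value. With $a=0$, $p=1$ and any $s>0$, we obtain an unbiased estimator of CMMD² whenever CMMD is finite. Rapidly decreasing $\nu_t$ make every moment of $N$ finite, but the variance may then be infinite. The next theorem controls both.

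**Theorem 3.** *Let $0\le a<2$ and $0<\gamma<\gamma^*$, and let Assumptions 1 and 2 hold. Take $\nu_t\propto(t+1)^{-1-\alpha}$ with $\beta\gamma<\alpha<2a+4s$. Then $\mathbb ET=D_a$ and*
$$\mathbb ET^2+\mathbb EN^\gamma\le C,$$
*where $C$ depends only on $a,s,p,\alpha,\gamma,R,L$.*

When $\gamma^*>1$, we may take $\gamma=1$. Averaging independent copies then gives the usual Monte Carlo rate in the expected number of draws.

### 4.2 Lower Bounds for Adaptive Sampling

The hard instances have binary responses. Fix $k_1$ and $P_X$, and let $k_2$ be the Gaussian kernel on $\{-1,1\}$. Let one of the two conditional laws be a fair coin at every input. Let the other have mean $f(x)$, where $f$ ranges over
$$\mathcal B_s=\{\Sigma^sw:\ \|w\|_{\mathcal F_X}\le1/2\}.$$
Then $|f|\le1/2$ and $\Delta=\pm f\otimes e$, with $e=(\phi_2(1)-\phi_2(-1))/2$. The source condition therefore holds with $R=1/2$.

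Call a scheme *unbiased up to a constant* if, for all $f\in\mathcal B_s$, it stops almost surely and $\mathbb E_fT-D_a$ is the same finite number. When the fair coin is $P$, this permits the omission of any model-free constant, as in [1]. When it is $Q$, the scheme may know the generator completely. In both cases the scheme may know $P_X$.

**Theorem 4.** *Let $s\ge0$, $0<p\le1$ and $0\le a<1+p/2$, with $a\ne1$. There are a characteristic kernel $k_1$ and a law $P_X$, with $\operatorname{tr}\Sigma^p<\infty$, for which the following holds. For every $\gamma>\gamma^*$ and every scheme that is unbiased up to a constant, some $f\in\mathcal B_s$ has*
$$\operatorname{Var}_f(T)=\infty\qquad\text{or}\qquad\mathbb E_fN^\gamma=\infty .$$

Thus the exponent in Theorem 3 cannot be raised in this range, even if its uniform bound is weakened to finiteness at each instance. Since $\gamma^*<2$ here, no source order guarantees finite variance for both $T$ and $N$.

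The usual example for quadratic functionals, a sum of bumps with random signs, would not prove Theorem 4: repeated responses at one input reveal the common height of the bumps. We instead hide the discrepancy in weak correlations among many inputs.

The Gaussian kernel used in the regression experiments of [1] behaves like the limit $p\to0$.

**Theorem 5.** *Let $k_1(x,x')=\exp(-\|x-x'\|^2/2)$, $0\le a<1$, $s\ge0$ and $\gamma_G=(2a+4s)/(1+2s)$.*

*(i) Suppose the inputs are bounded, Assumption 1 holds, and $\Delta=\Sigma^sW$ for some $W$. For every $0<\gamma<\gamma_G$, the estimator of Section 4.1 can be tuned to be unbiased with finite variance and $\mathbb EN^\gamma<\infty$.*

*(ii) If the input space is the unit circle and $P_X$ is uniform, the conclusion of Theorem 4 holds for every $\gamma>\gamma_G$.*

In both lower bounds, the two conditional mean operators exist and are Hilbert–Schmidt. The obstruction is therefore separate from the existence issues raised in [1].

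### 4.3 Comparisons among Levels

The table lists the main cases. Above each threshold, finite variance and finite expected sample size can be achieved together. Below it, they cannot in the worst case.

| Target | Setting | Critical moment of $N$ | Threshold |
|---|---|---|---|
| $D_a$, $a<3/2$, $a\ne1$ | bounded kernels, finite CMMD | $4a/3$ | $a=3/4$ |
| CMMD² | bounded kernels, source order $s$ | $8s/(3+4s)$ | $s=3/4$ |
| CMMD² | Gaussian kernel, bounded inputs, source order $s$ | $4s/(1+2s)$ | $s=1/2$ |

The exclusion of $a=1$ is necessary. With two real and two generated responses at one random input,
$$\langle\phi_2(Y)-\phi_2(\hat Y),\ \phi_2(Y')-\phi_2(\hat Y')\rangle$$
is a bounded unbiased estimator of AMMD². Theorem 3 also adds something at this level. If CMMD is finite, it estimates AMMD² with no omitted constant from *single-response* data, with finite variance and finite expected sample size.

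Below the thresholds, accepting bias does not restore the Monte Carlo rate.

**Corollary 6.** *Suppose $0<\gamma^*<1$. Under Assumptions 1 and 2, a deterministic budget of $\varepsilon^{-2/\gamma^*-o(1)}$ draws suffices to estimate $D_a$ within $\varepsilon$ with probability $0.9$. On the family of Theorem 4, any scheme with this guarantee, biased or not, needs a budget of $\varepsilon^{-2/\gamma^*+o(1)}$.*

## 5 Conclusions

For bounded kernels, a random sample size removes both the bias and the matrix inversion from the estimation of a finite CMMD. The remaining cost is a heavy tail, either in the estimate or in the sample size, and adaptive sampling does not improve its worst-case exponent. We have not settled the boundary $\gamma=\gamma^*$, the optimal exponent for $1+p/2\le a<2$, or the optimal arithmetic cost.

## A Proofs of the Upper Bounds

For a random element $V$ of $\mathcal F_X\otimes\mathcal F_Y$, write $[V]=\|\mathbb E\,V\otimes V\|_{HS}$. We use three elementary facts:

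- $[V]\le\mathbb E\|V\|^2$.
- $[V+V']\le[V]+[V']$ if $\mathbb E\,V\otimes V'=0$.
- $\mathbb E\langle V,V'\rangle^2\le[V][V']$ for independent $V,V'$, with equality if they have the same law.

**Lemma 7.** *Let Assumption 1 hold and $\operatorname{tr}\Sigma^p\le L$. For batch sizes $n_i=\lceil n/(i+1)\rceil$, we have $\mathbb E\hat u_j=u_j$ and*
$$[\hat u_j]\le\|u_j\|^2+C\left(\frac{(j+1)^{-1+p/2}}n+\frac{(j+1)^p}{n^2}\right),$$
*where $C$ depends only on $p$, $L$ and an upper bound on $\|\Delta\|$.*

*Proof.* The mean follows from $\mathbb E\hat u_0=\Sigma\Delta$ and independence of the batches.

**Decomposition.** Define independent centered errors $\eta_0=\hat u_0-u_0$ and $\eta_i=(\Sigma-\hat\Sigma_i)u_{i-1}$ for $i\ge1$. Put
$$\zeta_j=\sum_{i\le j}(I-\Sigma)^{j-i}\eta_i,\qquad\rho_j=\hat u_j-u_j-\zeta_j.$$
The $i$-th summand of $\zeta_j$ is the conditional mean of $\hat u_j-u_j$ given batch $i$. Thus $\rho_j$ has conditional mean zero given any one batch. It follows that $\mathbb E\,\zeta_j\otimes\rho_j=0$, and
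$$[\hat u_j]\le\|u_j\|^2+[\zeta_j]+\mathbb E\|\rho_j\|^2. \tag{2}$$

Up to sign, $\eta_i$ is a centered average of $n_i$ independent tensors $\phi_1(X)\otimes z$. Here $\|z\|\le2$ if $i=0$, and $z=u_{i-1}(X)$ otherwise. Set $\omega_0=4/n_0$ and $\omega_i=\|u_{i-1}\|^2/n_i$. A covariance operator is dominated by the corresponding second moment operator. Hence, for bounded self-adjoint $B$ on $\mathcal F_X$,
$$[B\eta_i]\le\omega_i\|B\Sigma B\|_{HS},\qquad\mathbb E\|B\eta_i\|^2\le\omega_i\operatorname{tr}(B\Sigma B). \tag{3}$$
The first bound uses $\mathbb E\langle B\phi_1(X),B\phi_1(X')\rangle^2=\|B\Sigma B\|_{HS}^2$. Similarly, for fixed $u$,
$$\mathbb E\|(\Sigma-\hat\Sigma_i)u\|^2\le\|\Sigma^{1/2}u\|^2/n_i. \tag{4}$$

For $\lambda\in[0,1]$,
$$\lambda(1-\lambda)^l\le\frac1{l+1},\qquad\sum_{l\ge0}(l+1)\lambda^2(1-\lambda)^l\le1,\qquad\sum_{l\ge0}(l+1)^2\lambda^3(1-\lambda)^l\le2.$$
The spectral theorem therefore gives
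$$\|u_l\|\le\frac{\|\Delta\|}{l+1},\qquad\sum_l(l+1)\|u_l\|^2\le\|\Delta\|^2,\qquad\sum_l(l+1)^2\|\Sigma^{1/2}u_l\|^2\le2\|\Delta\|^2. \tag{5}$$
Using (4) and $1/n_i\le(i+1)/n$, we deduce
$$\omega_i\lesssim\frac1{n(i+1)},\qquad\sum_i\omega_i\lesssim\frac1n,\qquad\sum_i(i+1)\mathbb E\|\eta_i\|^2\lesssim\frac1n. \tag{6}$$

**The linear part.** We have $\lambda^2(1-\lambda)^{4l}\le\lambda^p(l+1)^{-2+p}$. So (3) yields
$$[\zeta_j]\le\sqrt L\sum_{i\le j}\omega_i(j-i+1)^{-1+p/2}\lesssim\frac{(j+1)^{-1+p/2}}n.$$
The last step uses the second bound of (6) for $i\le j/2$, and the first for $i>j/2$.

**The remainder.** We have $\rho_0=0$ and
$$\rho_j=(I-\hat\Sigma_j)\rho_{j-1}+(\Sigma-\hat\Sigma_j)\zeta_{j-1}.$$
Given batch $j$, the inner product of these two terms has mean zero, because $\mathbb E\,\zeta_{j-1}\otimes\rho_{j-1}=0$. Also $\|I-\hat\Sigma_j\|\le1$. By (4),
$$\mathbb E\|\rho_j\|^2\le\mathbb E\|\rho_{j-1}\|^2+\frac{j+1}n\,\mathbb E\|\Sigma^{1/2}\zeta_{j-1}\|^2.$$
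Iterating and expanding $\zeta$ gives
$$\mathbb E\|\rho_j\|^2\le\frac1n\sum_{i<j}\sum_{l<j}\big((i+1)+(l+1)\big)\,\mathbb E\|\Sigma^{1/2}(I-\Sigma)^l\eta_i\|^2 .$$
For the weight $i+1$, use $\sum_l\lambda(1-\lambda)^{2l}\le1$. For the weight $l+1$, use (3) and
$$\sum_{l<j}(l+1)\lambda^2(1-\lambda)^{2l}\le\min\{1,j^2\lambda^2\}\le j^p\lambda^p.$$
Then (6) gives
$$\mathbb E\|\rho_j\|^2\le\frac1n\sum_i\Big((i+1)\mathbb E\|\eta_i\|^2+Lj^p\omega_i\Big)\lesssim\frac{(j+1)^p}{n^2}.$$
Substitution in (2) finishes the proof. ∎

**Proof of Theorem 2.** Apply Lemma 7 to both chains with $n=(t+1)^\beta$. Since $\|u_j\|$ is nonincreasing,
$$(\mathbb ES_t^2)^{1/2}\lesssim\|u_{\lfloor t/2\rfloor}\|^2+(t+1)^{-2-2s}. \tag{7}$$
By (5) and $a+2s>0$, the sum $\mathbb E|T|=\sum_tc_t\mathbb E|S_t|$ is finite. Fubini's theorem and (1) give $\mathbb ET=D_a$. ∎

**Proof of Theorem 3.** Unbiasedness follows from Theorem 2. Assumption 2 gives $\|\Delta\|\le R$ and
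$$\|u_j\|^2\le R^2\sup_{0\le\lambda\le1}\lambda^{2+2s}(1-\lambda)^{2j}\lesssim(j+1)^{-2-2s}.$$
By (7),
$$\mathbb ET^2=\sum_t\frac{c_t^2\,\mathbb ES_t^2}{\nu_t}\lesssim\sum_t(t+1)^{-1-(2a+4s-\alpha)}<\infty.$$
Given $t$, the number of draws is $O((t+1)^\beta\log(t+2))$. Its $\gamma$-th power is summable against $\nu_t$, since $\beta\gamma<\alpha$. ∎

**Proof of Theorem 5(i).** Let the inputs lie in a bounded subset of $\mathbb R^{d_0}$. Truncate the Taylor series of the factor $e^{x\cdot x'}$ of the kernel at degree $m$. This gives a kernel of rank at most $(m+1)^{d_0}$, and a positive semidefinite remainder bounded by $C^m/m!$. The eigenvalues of $\Sigma$ therefore decay faster than any power, and $\operatorname{tr}\Sigma^p<\infty$ for all $p>0$. Apply Theorem 3 with $p$ small enough. ∎

## B Proofs of the Lower Bounds

A scheme can simulate $P_X$ and the fair coin itself. We may therefore count only draws from the law with mean $f$. Both critical exponents are below $2$ in the stated ranges, so we may also assume $\gamma\le2$.

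### B.1 Two Lemmas

**Lemma 8.** *Suppose $\mathbb E_f[T^2+N^\gamma]<\infty$ for all $f\in\mathcal B_s$, and let $\mathcal H$ be a closed subspace of $\mathcal F_X$. Then this expectation is bounded by some $M\ge1$ on a set*
$$\mathcal N=\{\Sigma^sw:\ w\in\mathcal H,\ \|w-w_0\|\le r_0\}\subset\mathcal B_s,\qquad r_0>0.$$
*The center $w_0$ can be chosen in any dense subset of $\mathcal H$.*

*Proof.* The expectation is the supremum over $n$ of $\mathbb E_f[\min\{T^2+N^\gamma,n\}\mathbf 1_{N\le n}]$. Each of these is continuous in $w$, because the law of the first $n$ steps is continuous in total variation as a function of $f$ in the supremum norm. The sublevel sets at integer heights are thus closed, and they cover the closed ball of radius $1/2$ in $\mathcal H$. By Baire's theorem, one of them has nonempty interior. ∎

Write $h^2(\mathbf P_0,\mathbf P_1)=\int(\sqrt{d\mathbf P_0}-\sqrt{d\mathbf P_1})^2$. The Cauchy–Schwarz inequality gives
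$$|\mathbf E_0T-\mathbf E_1T|^2\le2(\mathbf E_0T^2+\mathbf E_1T^2)\,h^2(\mathbf P_0,\mathbf P_1). \tag{8}$$

Let $\mathbf P_0,\mathbf P_1$ be two laws for the run of a scheme, with the same law for its internal randomness. Let $\kappa_t$ be the Kullback–Leibler divergence of the conditional law of observation $t$ under $\mathbf P_0$ from that under $\mathbf P_1$, given this randomness and the past. Set $\kappa_t=0$ after stopping.

**Lemma 9.** *Let $q>1$, $0<\gamma\le2$ and $\Gamma,M\ge1$. Suppose that, for $1\le t\le n$,*
$$\|\kappa_t\|_{L^q(\mathbf P_0)}\le\Gamma t/n^2,\qquad\mathbf P_0(N\ge t)\le Mt^{-\gamma}.$$
*Then $h^2(\mathbf P_0,\mathbf P_1)\le C_{q,\gamma}\,\Gamma M\,n^{-\gamma(1-1/q)}$.*

*Proof.* Let $h_n$ be the Hellinger distance for the runs truncated after $n$ steps. Its square is at most their Kullback–Leibler divergence. The chain rule and Hölder's inequality give
$$h_n^2\le\sum_{t\le n}\mathbf E_0[\kappa_t\mathbf 1_{N\ge t}]\le\frac{\Gamma M}{n^2}\sum_{t\le n}t^{1-\gamma(1-1/q)}\lesssim\Gamma Mn^{-\gamma(1-1/q)}.$$
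The event $\{N\le n\}$ contributes at most $h_n^2$ to $h^2$. Its complement contributes at most $\mathbf P_0(N>n)+\mathbf P_1(N>n)$. Moreover, $\sqrt{\mathbf P_1(N>n)}\le\sqrt{\mathbf P_0(N>n)}+h_n$. Thus $h^2\le3h_n^2+3\mathbf P_0(N>n)$. ∎

### B.2 Proof of Theorem 4

**Step 1: the kernel.** For $j\ge1$, let $d=2^j$. Let $U$ be an orthogonal Hadamard matrix of order $d/2$, with entries $\pm\sqrt{2/d}$. Put
$$H=\begin{pmatrix}0&U\\U^\top&0\end{pmatrix},\qquad A=\frac H2,\qquad b=\frac{d^{1-1/p}}4,$$
suppressing the index $j$. Then $H^2=I$, the diagonal of $A$ is zero, and $|A_{ii'}|\le d^{-1/2}$.

Block $j$ of the input space consists of the points $(j,i,\sigma)$ with $1\le i\le d$ and $\sigma=\pm1$. The law $P_X$ spreads mass $m_j\propto j^{-2/p}$ uniformly over this block. Define
$$k_1\big((j,i,\sigma),(j',i',\sigma')\big)=\frac14+\mathbf 1_{j=j'}\,b\left(\mathbf 1_{i=i'}+\sigma\sigma'\big((I+A)^{-1}\big)_{ii'}\right).$$

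This kernel is bounded by $1$. Its nonconstant part is strictly positive definite on every block, so $k_1$ and $k_1\otimes k_2$ are characteristic. Constants belong to $\mathcal F_X$, so both conditional mean operators are Hilbert–Schmidt.

Put $\lambda=m_jb/d$. Apart from the rank-one constant term, the integral operator of $k_1$ has $2d$ eigenvalues of size at most $2\lambda$ on block $j$. Since $d\lambda^p\lesssim j^{-2}$, interlacing gives $\operatorname{tr}\Sigma^p<\infty$.

Let $\mathcal H\subset\mathcal F_X$ be the subspace of functions that are odd in $\sigma$. It is the orthogonal sum of its blocks. For $v\in\mathbb R^d$, let $f_v$ equal $\sigma v_i$ on block $j$ and zero elsewhere. Then
$$\|f_v\|^2=\frac{v^\top(I+A)v}b,\qquad\Sigma f_v=f_{\lambda(I+A)^{-1}v}.$$
Since $H^2=I$,
$$\langle f_v,\Sigma^af_v\rangle=\frac{\lambda^a}b\left(c_+|v|^2+c_-v^\top Hv\right),\qquad c_\pm=\frac{(3/2)^{1-a}\pm(1/2)^{1-a}}2. \tag{9}$$
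The coefficient $c_-$ is nonzero exactly when $a\ne1$.

**Step 2: two priors.** Suppose the theorem fails for some scheme. Apply Lemma 8 with $w_0\in\mathcal H$ supported on finitely many blocks, and put $f_0=\Sigma^sw_0$. Let $j$ be large and beyond that support. Implied constants below do not depend on $j$. Set
$$\delta^2=\frac{b\lambda^{2s}}{jd},\qquad n=\left\lfloor\frac{\sqrt d}{2\delta^2}\right\rfloor.$$
As $j\to\infty$,
$$j=\lambda^{o(1)},\qquad d=\lambda^{-p+o(1)},\qquad n=\lambda^{-\beta+o(1)}. \tag{10}$$

Draw $g\sim N(0,I)$ under prior $0$, and $g\sim N(0,I+A)$ under prior $1$. Let $f=f_0+f_v$, where $v_i=\psi(\delta g_i)$ and $\psi(z)=\mathbb E\operatorname{sign}(z+Z)$ for standard normal $Z$. The function $\psi$ is $1$-Lipschitz and vanishes at $0$.

Under either prior, the event $G=\{|g|^2\le4d\}$ has probability at least $1-e^{-cd}$, for a constant $c>0$. On $G$,
$$\|\Sigma^{-s}f_v\|^2\lesssim\lambda^{-2s}\delta^2d/b=1/j.$$
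Hence $f\in\mathcal N$ on $G$ for large $j$.

Each $g_i$ has the same law under both priors, so the mean of $|v|^2$ is the same. The arcsine formula for Gaussian signs gives
$$\mathbb E\,v_iv_{i'}=\frac2\pi\arcsin\frac{\delta^2\operatorname{Cov}(g_i,g_{i'})}{1+\delta^2}.$$
Thus $v^\top Hv$ has mean zero under prior $0$. Under prior $1$, its mean is at least a constant times $\delta^2\sum_{i,i'}H_{ii'}^2=\delta^2d$. By (9) and orthogonality of the blocks,
$$|\mathbf E_1D_a-\mathbf E_0D_a|\gtrsim\lambda^{a+2s}/j. \tag{11}$$
Since $|v_i|\le1$, the expression (9) is bounded by a polynomial in $d$. So (11) persists when both priors are conditioned on $G$.

**Step 3: the information in one adaptive draw.** A response at $(j,i,\sigma)$ can be generated as $\sigma\operatorname{sign}(\delta g_i+Z)$, with fresh $Z$. We record the whole value $\delta g_i+Z$ in the run. Let $\mathbf P_0,\mathbf P_1$ be the laws of this enlarged run under the unconditioned priors. Draws outside block $j$ have $\kappa_t=0$.

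Consider a history of at most $n$ steps. Let $\Lambda$ be the diagonal matrix whose $i$-th entry is $\delta^2$ times the number of observations of coordinate $i$. Let $y_i$ be $\delta$ times their sum. Whatever the sampling rule, the two posteriors of $g$ are $N(V_0y,V_0)$ and $N(V_1y,V_1)$, where
$$V_0=(I+\Lambda)^{-1},\qquad V_1=\big((I+A)^{-1}+\Lambda\big)^{-1}.$$
Direct multiplication gives
$$(I+\Lambda+A\Lambda)(V_1-V_0)=AV_0. \tag{12}$$
We have $\operatorname{tr}\Lambda\le\sqrt d/2$, and hence $\|A\Lambda z\|_\infty\le\|z\|_\infty/2$ for every $z$. Therefore
$$\|(I+\Lambda+A\Lambda)z\|_\infty\ge\|z\|_\infty/2. \tag{13}$$

Write $\bar g_t$ for $V_0y$ after $t$ steps, frozen after stopping. By (12) and (13), the posterior means differ by at most $2\|A\bar g_t\|_\infty$ in each coordinate. The entries of $V_1-V_0$ are at most $2d^{-1/2}$ in absolute value.

Under prior $l\in\{0,1\}$, the next observation of coordinate $i$ is normal with mean $\delta(V_ly)_i$ and variance $1+\delta^2(V_l)_{ii}\in[1,3]$. Consequently, for $t\le n$,
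$$\kappa_t\lesssim\delta^2\|A\bar g_{t-1}\|_\infty^2+\delta^4/d.$$

Under $\mathbf P_0$, each step changes at most one coordinate of $\bar g_t$. The change is conditionally a centered normal variable of variance at most $\delta^2$. Each coordinate of $A\bar g_t$ is thus sub-Gaussian with variance parameter $t\delta^2/d$. Summing $2q$-th moments over the $d$ coordinates gives, for fixed $q>1$,
$$\|\kappa_t\|_{L^q(\mathbf P_0)}\lesssim d^{1/q}\,\frac{t\delta^4}d\lesssim d^{1/q}\frac t{n^2}. \tag{14}$$

**Step 4: conclusion.** Since $n$ is polynomial in $d$, for large $j$ and $t\le n$ we have
$$\mathbf P_0(N\ge t)\le Mt^{-\gamma}+e^{-cd}\le2Mt^{-\gamma}.$$
Lemma 9 gives $h^2(\mathbf P_0,\mathbf P_1)\lesssim d^{1/q}n^{-\gamma(1-1/q)}$. Conditioning on $G$ moves each law by $O(e^{-cd/2})$ in Hellinger distance, so the same bound holds for the conditioned laws.

Under these laws $\mathbf ET^2\le M$, and the means of $T$ differ by the same amount as the means of $D_a$. By (8) and (11),
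$$\lambda^{2a+4s}/j^2\lesssim d^{1/q}n^{-\gamma(1-1/q)}.$$
Let $j\to\infty$ and use (10) to obtain $2a+4s\ge\beta\gamma(1-1/q)-p/q$. Letting $q\to\infty$ gives $\gamma\le\gamma^*$, a contradiction. ∎

### B.3 Proof of Theorem 5(ii)

In the angle $\theta$, the kernel is $\exp(\cos(\theta-\theta')-1)$. Its Fourier coefficients $\lambda_j$ are positive and tend to zero. In particular, constants belong to $\mathcal F_X$. For $j\ge1$, the function $\chi_j=\sqrt{2\lambda_j}\cos j\theta$ is a unit eigenvector of $\Sigma$ with eigenvalue $\lambda=\lambda_j$.

Suppose the claim fails, and apply Lemma 8 with $\mathcal H=\mathcal F_X$. Put
$$f_0=\Sigma^sw_0,\qquad\varphi=r_0\lambda^s\chi_j,\qquad\delta=\|\varphi\|_\infty\asymp\lambda^{s+1/2},\qquad n=\lfloor\delta^{-2}\rfloor.$$
Let $\mathbf P_0$ be the law of the run at $f_0$. Let $\mathbf P_1$ be the equal mixture of its laws at $f_0\pm\varphi\in\mathcal N$. The two means of $T$ differ by $\|e\|^2r_0^2\lambda^{a+2s}$.

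Let $\ell_t$ be the log-likelihood ratio of $f_0+\varphi$ against $f_0-\varphi$ after $t$ steps, frozen after stopping. A response $Y$ at $x$ adds
$$\log\frac{1+z}{1-z}=2z+O(\delta^3),\qquad z=\frac{Y\varphi(x)}{1+Yf_0(x)}.$$
Under $\mathbf P_0$, the variable $z$ is conditionally centered and $|z|\le2\delta$. Azuma's inequality gives $\|\ell_t^2\|_{L^q}\lesssim t\delta^2$ for $t\le n$.

Under $\mathbf P_1$, the next response has conditional mean $f_0(x)+\varphi(x)\tanh(\ell_{t-1}/2)\in[-1/2,1/2]$. Hence $\kappa_t\lesssim\delta^2\ell_{t-1}^2$ and $\|\kappa_t\|_{L^q}\lesssim t/n^2$. Lemma 9 and (8) now give
$$\lambda^{2a+4s}\lesssim\lambda^{(1+2s)\gamma(1-1/q)}.$$
For $\gamma>\gamma_G$ and large fixed $q$, this fails as $j\to\infty$. ∎

### B.4 Proof of Corollary 6

For the upper bound, fix $0<\gamma<\gamma^*$ and average $O(\varepsilon^{-2})$ independent copies of the estimator in Theorem 3. By Chebyshev's inequality, the error is at most $\varepsilon$ with probability $0.95$. Since $\gamma<1$, the costs satisfy $(\sum_iN_i)^\gamma\le\sum_iN_i^\gamma$. By Markov's inequality, the total cost is $O(\varepsilon^{-2/\gamma})$ with probability $0.95$. Abort if this budget would be exceeded.

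For the lower bound, note that $\gamma^*<1$ forces $a<3/4$. Use the priors of Section B.2 with $f_0=0$. They give probability $1-o(1)$ to $\mathcal B_s$.

As a function of $g$, the expression (9) has gradient of norm $O(\lambda^a\delta^2|g|/b)$. By the Gaussian Poincaré inequality, the standard deviation of $D_a$ under either prior is $O(\lambda^{a+2s}/(j\sqrt d))$. This is negligible compared with the gap (11).

Choose the largest $j$ for which the lower bound in (11) is at least $3\varepsilon$. Then $\varepsilon=\lambda^{a+2s+o(1)}$. An estimator with the stated accuracy identifies the prior with probability at least $0.9-o(1)$. The Kullback–Leibler divergence between its two runs is therefore bounded away from zero.

If the budget is $n'\le n$, then (14) bounds this divergence by $O(d^{1/q}(n'/n)^2)$. Hence $n'\gtrsim nd^{-1/(2q)}$ for every fixed $q$, which also holds trivially when $n'>n$. By (10), $n=\varepsilon^{-2/\gamma^*+o(1)}$, and $q$ is arbitrary. ∎
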